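# A Direct Proof of Convergence for Variational Coil Sensitivity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Keeling and Bammer for the variational estimate of a magnetic resonance coil sensitivity. The estimate minimizes a residual plus a Sobolev penalty of order $\nu$ on a rectangular domain. The theorem assumes an exact sensitivity in $H^\nu$, exact body coil data bounded away from zero, and measured body and surface coil data converging in $L^\infty$ and $L^2$, respectively. It asserts that the estimates converge in $L^2$ when the regularization vanishes at a suitable rate. Such results are customarily proved by weak compactness. Here the theorem is read off from one completed square, which also gives an error bound and shows that the rate condition is unnecessary. Existence of the estimates is proved without compactness as well. Finally, continuous dependence on data, growing data supports, and two spline discretizations are treated by similarly direct means.

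## 1 Introduction

An image acquired with a magnetic resonance surface coil is modulated by the sensitivity of that coil, and parallel imaging requires this smooth factor to be known. Keeling and Bammer [7] estimate it from a body coil image and a surface coil image by least squares with a high order penalty. Their measure of the accuracy of the method is Theorem 3.3 of [7], according to which the estimates tend to the exact sensitivity as noise and regularization vanish, provided the exact body coil data have a positive lower bound. That result is taken here as their main theorem.

For the proof, [7] refers to the techniques of [4] and to the report [8]. The report was not available for this work, so the comparison is made with the standard argument in [4]; see also [9] for a recent account and [11] for existence and stability with general penalties. In the present setting that argument has five steps. The cost of the minimizer is compared with that of the exact solution. A rate condition on the regularization and a coercivity inequality then bound the minimizers in $H^\nu$. A weakly convergent subsequence is extracted. Its limit is identified with the exact solution. Finally, compact embedding and uniqueness of the limit give convergence of the whole sequence in $L^2$.

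In this work, it is shown that the first step suffices. Multiplication equations are ill-posed when the multiplier approaches zero [10], but under the hypotheses of [7] the measured multipliers are eventually bounded below on the whole domain. The cost therefore controls the error itself. The other four steps disappear, and the rate condition disappears with them.

The tools are classical. The completed square is the energy identity of the Ritz method [2], and estimating an error by comparing costs is also the starting point in the statistical theory of penalized least squares [14]. The coercivity inequality needed for existence is known too; for instance, it follows from [5, Proposition 2] and a higher order Poincaré inequality quoted there. It is proved in full below so that no difficulty is left in a citation. That proof combines averaging against a test function, as in the work of Sobolev and of Dupont and Scott [3], with iteration of the first order Poincaré inequality, as in Verfürth [15]. The contribution is the reduction of the theorem to these few elements.

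The problem is defined in Section 2. The complete proof of the main theorem consists of Lemma 3.1 and Theorems 3.2 and 3.3 in Section 3, and two complements follow it. Section 4, which is not needed for the main theorem, treats the two discretization theorems of [7]. A summary is given in Section 5.

## 2 Variational Formulation

In this section, the estimation problem and the notation are fixed. Let $\Omega=I_1\times\cdots\times I_N$ be a product of bounded open intervals, and let $\nu\ge1$ be an integer. All functions are real-valued, and inequalities between them hold almost everywhere. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^\infty(\Omega)$ is written $\|\cdot\|_\infty$. On $H^\nu(\Omega)$ define:

$$
\langle u,v\rangle_\nu=\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}(\partial^\alpha u,\partial^\alpha v),\qquad
|u|_\nu^2=\langle u,u\rangle_\nu,\qquad
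\|u\|_\nu^2=\sum_{|\alpha|\le\nu}\frac{\nu!}{\alpha!}\|\partial^\alpha u\|^2. \tag{2.1}
$$

The data are $m\in L^\infty(\Omega)$, the squared magnitude of the body coil image, and $r\in L^2(\Omega)$, formed from both images. Ideally $mc=r$, where $c$ is the real or imaginary part of the sensitivity. For $\mu>0$, the estimate of [7] minimizes the following cost over $H^\nu(\Omega)$:

$$
J(c)=\|mc-r\|^2+\mu|c|_\nu^2. \tag{2.2}
$$

With the forms

$$
B(u,v)=(mu,mv)+\mu\langle u,v\rangle_\nu,\qquad F(v)=(mr,v), \tag{2.3}
$$

the cost is $J(v)=B(v,v)-2F(v)+\|r\|^2$, and the optimality system is:

$$
B(c,v)=F(v)\qquad\forall v\in H^\nu(\Omega). \tag{2.4}
$$

A subscript $n$ on $J$, $B$, or $F$ refers to data $(m_n,r_n)$ and a parameter $\mu_n>0$. Where [7] assumes a regular subdomain $S\subset\Omega$, any nonempty open subset is allowed here.

Apart from calculus and the Cauchy–Schwarz inequality, the main proof uses two textbook facts. The first is the Riesz representation theorem in the Hilbert space $H^\nu(\Omega)$. The second is that restrictions of functions in $C_0^\infty(\mathbf R^N)$ are dense in each $H^k(\Omega)$ [1, Theorem 3.18].

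## 3 Analysis of Variational Formulation

In this section, the minimizer of (2.2) is shown to exist and to converge. Existence rests on the following inequality.

**Lemma 3.1** *For every nonempty open $S\subset\Omega$ there is a constant $K=K(\Omega,S,\nu)$ such that:*

$$
\|u\|_\nu\le K\left(\|u\|_{L^2(S)}+|u|_\nu\right)\qquad\forall u\in H^\nu(\Omega). \tag{3.1}
$$

*Proof:* Fix $\phi\in C_0^\infty(S)$ with $\int\phi=1$, and let $v$ be smooth on $\bar\Omega$. Moving from $x$ to $y$ one coordinate at a time gives:

$$
|v(x)-v(y)|\le\sum_{j=1}^N\int_{I_j}|\partial_jv(y_1,\dots,y_{j-1},t,x_{j+1},\dots,x_N)|\,dt.
$$

By Cauchy–Schwarz, the $j$th term has norm at most $|I_j|\,|\Omega|^{1/2}\|\partial_jv\|$ in $L^2(\Omega\times\Omega)$. Since $v(x)-(v,\phi)=\int_\Omega[v(x)-v(y)]\phi(y)\,dy$, another use of Cauchy–Schwarz gives:

$$
\|v-(v,\phi)\|\le K_0\sum_{j=1}^N\|\partial_jv\|,\qquad K_0=\|\phi\|\,|\Omega|^{1/2}\max_j|I_j|.
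$$

By density this holds for all $v\in H^1(\Omega)$. Take $v=\partial^\alpha u$ with $|\alpha|<\nu$. As $(\partial^\alpha u,\phi)=(-1)^{|\alpha|}(u,\partial^\alpha\phi)$, it follows that:

$$
\|\partial^\alpha u\|\le|\Omega|^{1/2}\|\partial^\alpha\phi\|\,\|u\|_{L^2(S)}+K_0\sum_{j=1}^N\|\partial_j\partial^\alpha u\|.
$$

Applying this successively for $|\alpha|=\nu-1,\dots,0$ proves (3.1). ■

The next statement contains Theorems 3.1 and 3.4 of [7], together with the identity from which convergence follows.

**Theorem 3.2** *Let $\mu>0$, $r\in L^2(\Omega)$, and $m\in L^\infty(\Omega)$, and suppose that $m\ge\bar m>0$ on a nonempty open $S\subset\Omega$. Then (2.4) has exactly one solution $c\in H^\nu(\Omega)$, and:*

$$
J(v)=J(c)+\|m(v-c)\|^2+\mu|v-c|_\nu^2\qquad\forall v\in H^\nu(\Omega). \tag{3.2}
$$

*Moreover, $c$ is the unique minimizer of $J$.*

*Proof:* The forms $B$ and $F$ are bounded on $H^\nu(\Omega)$, and by Lemma 3.1:

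$$
B(u,u)\ge\bar m^2\|u\|_{L^2(S)}^2+\mu|u|_\nu^2\ge\beta\|u\|_\nu^2,\qquad\beta=\frac{\min(\bar m^2,\mu)}{2K^2}. \tag{3.3}
$$

Thus $B$ is an equivalent inner product, and the Riesz theorem gives a unique $c$ with $F=B(c,\cdot)$. Then

$$
J(v)-J(c)=B(v,v)-2B(c,v)+B(c,c)=B(v-c,v-c).
$$

This is (3.2), and the right side is positive unless $v=c$. ■

The main theorem is now obtained by putting the exact sensitivity into (3.2).

**Theorem 3.3** *Let $m^*\in L^\infty(\Omega)$ satisfy $m^*\ge\bar m>0$ on $\Omega$, and let $r^*=m^*c^*$ with $c^*\in H^\nu(\Omega)$. Suppose that $m_n\to m^*$ in $L^\infty(\Omega)$, that $r_n\to r^*$ in $L^2(\Omega)$, and that $0<\mu_n\to0$. Set $\delta_n=\|m_nc^*-r_n\|$. Then, as soon as $\|m_n-m^*\|_\infty\le\bar m/2$, the cost $J_n$ has a unique minimizer $c_n\in H^\nu(\Omega)$, and:*

$$
\|c_n-c^*\|\le\frac2{\bar m}\left(\delta_n^2+\mu_n|c^*|_\nu^2\right)^{1/2}. \tag{3.4}
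$$

*In particular, $c_n\to c^*$ in $L^2(\Omega)$.*

*Proof:* For such $n$, $m_n\ge\bar m/2$ on all of $\Omega$, so Theorem 3.2 applies. Since $J_n(c_n)\ge0$, (3.2) gives:

$$
\frac{\bar m^2}{4}\|c_n-c^*\|^2\le\|m_n(c_n-c^*)\|^2\le J_n(c^*)=\delta_n^2+\mu_n|c^*|_\nu^2.
$$

Finally, $\delta_n\le\|m_n-m^*\|_\infty\|c^*\|+\|r_n-r^*\|\to0$. ■

Theorem 3.3 of [7] asserts this convergence under two further hypotheses: that $m_n\ge\bar m$ on a fixed subdomain for every $n$, and that $\delta_n^2/\mu_n$ is bounded. It is therefore proved in full. The first hypothesis only ensures, through Theorem 3.2, that the finitely many remaining minimizers exist. Under the second, (3.4) supplies the rate $\|c_n-c^*\|=\mathcal O(\sqrt{\mu_n})$. Note also that the constant of Lemma 3.1 does not appear in (3.4), since the lemma is used only for existence.

The first complement concerns a fixed regularization parameter. It gives Theorem 3.2 of [7] with convergence in $H^\nu(\Omega)$ in place of $L^2(\Omega)$.

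**Theorem 3.4** *Let $\mu_n=\mu>0$ for all $n\ge0$. Suppose that $m_n\to m_0$ in $L^\infty(\Omega)$, that $r_n\to r_0$ in $L^2(\Omega)$, and that $m_n\ge\bar m>0$ for all $n$ on a fixed nonempty open $S\subset\Omega$. Then the minimizers $c_n$ of $J_n$ satisfy $\|c_n-c_0\|_\nu\to0$.*

*Proof:* Subtracting the optimality systems gives $B_n(c_n-c_0,v)=(g_n,v)$, where

$$
g_n=m_nr_n-m_0r_0-(m_n^2-m_0^2)c_0\to0\quad\text{in }L^2(\Omega).
$$

With $v=c_n-c_0$, (3.3) yields $\|c_n-c_0\|_\nu\le\|g_n\|/\beta$, and $\beta$ is independent of $n$. ■

In Section 6 of [7], the convergence theorem is described informally in terms of a data support that gradually fills $\Omega$. Masked data of this kind do not converge in $L^\infty(\Omega)$ to a function with a positive lower bound, so they fall outside the theorem as stated there. The second complement covers them, and it is here that the two further hypotheses are used.

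**Theorem 3.5** *Let $c^*\in H^\nu(\Omega)$, $r_n\in L^2(\Omega)$, and $m_n\in L^\infty(\Omega)$, with $m_n\ge\bar m>0$ on a fixed nonempty open $S\subset\Omega$. Suppose that the sets $E_n=\{x\in\Omega:m_n(x)<\bar m/2\}$ satisfy $|E_n|\to0$, that $0<\mu_n\to0$, and that $\|m_nc^*-r_n\|^2/\mu_n$ is bounded. Then the minimizers $c_n$ of $J_n$ converge to $c^*$ in $L^2(\Omega)$.*

*Proof:* Set $e_n=c_n-c^*$. By (3.2), there is a constant $A$ with $\|m_ne_n\|^2+\mu_n|e_n|_\nu^2\le J_n(c^*)\le A\mu_n$. So $\|e_n\|_\nu$ is bounded by Lemma 3.1. By the Sobolev theorem [1, Theorem 5.4], $H^1(\Omega)$ embeds continuously in $L^q(\Omega)$ for some $q\in(2,\infty)$, and hence $\|e_n\|_{L^q(\Omega)}$ is bounded. Splitting $\Omega$ and using Hölder's inequality on $E_n$ gives:

$$
\|e_n\|^2\le\frac{4A\mu_n}{\bar m^2}+|E_n|^{1-2/q}\|e_n\|_{L^q(\Omega)}^2\to0.\qquad\blacksquare
$$

## 4 Numerical Formulation

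In this section, the two discretization theorems of [7] are reduced to one-dimensional facts. Let $\Omega=(0,L)^N$ be divided into $M^N$ cells of width $h=L/M$; in [7], $M$ is a power of two. Let $S_h^\nu$ be the $N$-fold tensor product of the space of $C^{\nu-1}$ splines of degree at most $\nu$ on this grid. The finite element solution $C_h\in S_h^\nu$ is defined by:

$$
B(C_h,\chi)=F(\chi)\qquad\forall\chi\in S_h^\nu. \tag{4.1}
$$

The following is Theorem 5.1 of [7]. The projection argument used there is retained, while an extension theorem and spline error estimates are replaced by the density of polynomials in $H^\nu(\Omega)$. That density follows from the density of smooth functions and from the Weierstrass theorem, by which a smooth function is approximated by polynomials uniformly on $\bar\Omega$ together with its derivatives up to order $\nu$ [13, Chapter 15].

**Theorem 4.1** *Under the hypotheses of Theorem 3.2, $\|c-C_h\|_\nu\to0$ as $h\to0$.*

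*Proof:* By (2.4) and (4.1), $C_h$ is the orthogonal projection of $c$ onto $S_h^\nu$ in the equivalent inner product $B$. It thus suffices to show that the distance from any $u\in H^\nu(\Omega)$ to $S_h^\nu$ tends to zero. The functions with this property form a closed subspace, so only monomials need be considered.

For a polynomial $p$ in one variable, replace $p^{(\nu)}$ on each cell by its midpoint value, and integrate $\nu$ times with the initial values of $p$ and its derivatives at $0$. The result is a spline $p_h$ with $p_h^{(k)}\to p^{(k)}$ in $L^\infty(0,L)$ for $0\le k\le\nu$. Tensor products of these splines approximate every monomial in $H^\nu(\Omega)$. ■

For the lumped scheme, let $M>\nu$, and let $b$ be the B-spline of degree $\nu$ with knots $0,\dots,\nu+1$. Two standard properties are used [12, Chapter 4]. First, up to a normalization which is immaterial here, $b^{(\nu)}=(-1)^i\binom\nu i$ on $(i,i+1)$ for $0\le i\le\nu$. Second, the translates $b(\cdot-k)$, $1\le k\le M$, are linearly independent on $(\nu+1,M+1)$.

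For $\kappa\in\{1,\dots,M\}^N$, let $m_\kappa$ be the cell value of $m$, and set:

$$
\sigma_\kappa(x)=\prod_{j=1}^Nb(t_j-\kappa_j),\qquad t_j=\frac{x_j}h+1+\frac\nu2.
$$

The box $\Omega_\nu=(\nu h/2,L-\nu h/2)^N$ corresponds to $t\in(\nu+1,M+1)^N$. The lumped matrix in (5.7) of [7] is the symmetric matrix of the quadratic form:

$$
Q(\gamma)=\mu\Big|\sum_\kappa\gamma_\kappa\sigma_\kappa\Big|_{H^\nu(\Omega_\nu)}^2+h^N\sum_\kappa m_\kappa^2\gamma_\kappa^2, \tag{4.2}
$$

where the seminorm of (2.1) is taken over $\Omega_\nu$. Theorem 5.2 of [7] gives positive definiteness when $m_\kappa\ne0$ on a block of $(\nu+1)^N$ adjacent cells. Its proof is already short. The following one is of similar length, but it needs only $\nu^N$ cells, which need not be adjacent.

**Theorem 4.2** *Let $\mu>0$ and $M>\nu$. Suppose that $m_\kappa\ne0$ on $A_1\times\cdots\times A_N$, where each $A_j\subset\{1,\dots,M\}$ has at least $\nu$ elements. Then $Q$ is positive definite.*

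*Proof:* Clearly $Q\ge0$. If $Q(\gamma)=0$, then $\gamma$ vanishes on $A_1\times\cdots\times A_N$, and $f=\sum\gamma_\kappa\sigma_\kappa$ satisfies $\partial_1^\nu f=0$ in $\Omega_\nu$. For $k<t_1<k+1$ and $\nu<k\le M$, this reads:

$$
\sum_{\kappa_2,\dots,\kappa_N}\left[\sum_{i=0}^\nu(-1)^i\binom\nu i\gamma_{(k-i,\kappa_2,\dots,\kappa_N)}\right]\prod_{j=2}^Nb(t_j-\kappa_j)=0.
$$

By linear independence, each bracketed difference vanishes. The same holds in the other directions, so $\gamma$ is a polynomial of degree less than $\nu$ along every grid line. It therefore vanishes on any grid line containing $\nu$ of its zeros. Applying this to $A_1\times\cdots\times A_N$ in one direction after another gives $\gamma=0$. ■

## 5 Summary

The convergence theorem of Keeling and Bammer has been proved for every dimension and penalty order without weak convergence, subsequences, or compact embeddings. When the body coil data converge uniformly to a function with a positive lower bound, the squared $L^2$ error is eventually at most $4/\bar m^2$ times the cost of the exact sensitivity. Consequently, no relation between noise and regularization is required. Existence of the estimates has been derived from the Riesz theorem and an inequality proved by calculus, and the remaining theorems of [7] have also been recovered. As in [7], no claim is made that the exact sensitivity is recovered in a fixed region where data remain absent.
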